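# THE COST OF STAYING ON THE SURFACE: AN EXPONENTIAL LOWER BOUND FOR LOCAL FEASIBLE LEARNING ON UNDERACTUATED PLANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Riemannian iterative learning control keeps a tool on a curved workpiece in every trial by optimizing over a product manifold of commands. An underactuated plant with memory need not have this product structure, and this paper shows that feasibility can then be exponentially expensive. For every closed smooth surface in $\mathbb R^3$, we construct a linear time-invariant plant with two inputs, arbitrarily weak memory, and a periodic disturbance. Any learning law that stays within a fixed small tolerance of the surface, and changes its command by at most a fixed small amount per trial, needs $2^{\Omega(N)}$ trials to learn a certain reachable reference of length $N$ from a certain feasible start. A Euclidean law that may leave the surface converges at a rate independent of $N$. For another plant of this kind, deciding whether local feasible learning can succeed is PSPACE-hard. On the sphere, for two-input linear plants with bounded time-varying coefficients and uniformly injective input matrices, the dividing line is the plant order: $O(N)$ trials suffice within a connected component at order one, while order two can require $2^{N/4}$.

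## 1 INTRODUCTION

A robot that draws on or polishes a curved part executes every trajectory that it tries. An intermediate trial that leaves the surface may spoil the part, however accurate the final trial is. It is therefore natural to ask iterative learning control (ILC; Bristow et al., 2006) to respect the surface throughout learning.

Anonymous (2026) proposes R-ILC for this purpose. It runs a Riemannian version of Adam on a manifold of commands whose nominal outputs lie on the surface. Its analysis proves that the gradient vanishes and that prescribed strict saddles are avoided. Its experiments show that feasibility and fast tracking improvement can go together. The problem is formulated for dynamical plants, but the command manifold is assumed to be a product. In the simulations this assumption holds because each pen position is a static function of one joint command.

Other constrained ILC methods use projection onto convex sets (Chu & Owens, 2010; Chen et al., 2020) or learn within a tube (Min et al., 2026). Long feasible paths have been studied in other settings. Nesterov's Chebyshev–Rosenbrock function has an exponentially long valley (Jarre, 2013), and the known bounds on the geodesic diameter of real algebraic sets are exponential in the dimension (D'Acunto & Kurdyka, 2006). Reachability is PSPACE-hard for planar linkages (Hopcroft et al., 1984) and for words under local constraints (Wrochna, 2018). In those hard instances, the objective or the constraints are built for the purpose. In ILC the workpiece is prescribed, and the only constraint is that each output sample lie on it. We know of no earlier lower bound on the cost of this constraint in terms of the horizon.

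Our main idea is that a curved surface tests linear inequalities. At an extreme point of the surface, an unactuated coordinate can move in only one direction without losing contact. If that coordinate depends weakly on earlier commands, contact imposes a linear inequality on them. Twelve such tests make successive command angles behave like gears of ratio two. A small correction early in the trial then requires exponentially many turns late in the trial.

This leads to the question studied here:

*Does fast feasible learning survive when the plant has memory and the feasible commands no longer form a product?*

Our contributions are as follows:

1. On every closed smooth surface, we give a fixed two-input linear plant for which local feasible learning takes $\Theta(2^{N/13})$ trials from a given start. From a second, nearly perfect start, it must pass through a constant tracking error (Theorem 1).
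2. For another fixed plant, we show that deciding whether local feasible learning can reach its target is PSPACE-hard (Theorem 2).
3. On the sphere, we show that plant order one admits a linear bound and order two does not (Theorem 3).
4. We derive a lower bound on the cumulative step size of R-ILC. We also show that deterministic laws with unrestricted updates are covered if they must be safe under small Lipschitz model errors (Section 4).

## 2 PRELIMINARIES AND SETUP

### 2.1 COMMANDS AND FEASIBILITY

A trial applies a command $\mathbf u=(u(0),\dots,u(N-1))$, with $u(t)\in\mathbb R^2$, from a fixed initial state. Its noise-free output is $\mathcal Y_0(\mathbf u)=(y(1),\dots,y(N))$, with $y(t)\in\mathbb R^3$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest Euclidean norm of a sample.

A *closed surface* is a nonempty compact $C^\infty$ surface $\mathcal S\subset\mathbb R^3$ without boundary. A command is *$\delta$-feasible* if $\operatorname{dist}(y(t),\mathcal S)\le\delta$ for all $t$. The $0$-feasible commands are called *feasible* and form the set $\mathcal F_N$.

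### 2.2 LOCAL LEARNING

A *$(\Delta,\delta)$-run* is a sequence $\mathbf u_1,\mathbf u_2,\dots$ of $\delta$-feasible commands in which each $\mathbf u_k$, $k\ge2$, is within $\Delta$ of some earlier command in $\|\cdot\|_\infty$. Thus $\mathbf u_k$ is linked to $\mathbf u_1$ by a chain of at most $k-1$ steps of size at most $\Delta$.

Nothing is assumed about how the commands are chosen. Some restriction on their movement is necessary, since a learner with an exact model could otherwise jump to the solution.

### 2.3 PROBLEM SETUP

The reference is $\mathbf y^{\rm des}=\mathcal Y_0(\mathbf u^\star)$ for a feasible command $\mathbf u^\star$. The tracking error and its root-mean-square value are

$$\mathbf e(\mathbf u)=\mathbf y^{\rm des}-\mathcal Y_0(\mathbf u),\qquad E(\mathbf u)=\Big(\frac1N\sum_{t=1}^N|y^{\rm des}(t)-y(t)|^2\Big)^{1/2}.$$

Two elementary bounds frame the problem. If $\mathcal F_N$ is a product of copies of a fixed compact manifold, all factors can move at once. Two commands in the same component are then joined by a run whose length is independent of $N$.

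If we only know that $\mathcal F_N\subset\{\|\mathbf u\|_\infty\le\Gamma\}$, they are joined by a $(\Delta,0)$-run of at most $2(1+2\Gamma/\Delta)^{2N}$ trials. Indeed, connectedness gives a finite chain of steps of size at most $\Delta$. The alternate members of a shortest chain are more than $\Delta$ apart, and a volume comparison bounds their number. Exponential growth in $N$ is therefore the worst possible.

## 3 CONSTRUCTION AND ANALYSIS

### 3.1 A PLANT WITH ONE PASSIVE AXIS

Let $p\in\mathcal S$, let $\nu$ be a unit normal at $p$, and let $B$ map $\mathbb R^2$ isometrically onto $\nu^\perp$. Consider

$$y(t)=p+Bu(t-1)+\Big(d_t+\sum_{i=1}^m\langle b_i,u(t-1-i)\rangle\Big)\nu. \tag{3.1}$$

Two axes follow the input exactly. The third is driven by a finite impulse response filter and by a disturbance $d$ that repeats in every trial. The values $u(t)$, $t<0$, form the initial state. We call $\sum_i|b_i|$ the *coupling*. At zero coupling the plant is static and $\mathcal F_N$ is a product.

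### 3.2 MAIN RESULTS

**EXPONENTIALLY MANY TRIALS**

**Theorem 1.** *Let $\mathcal S$ be a closed surface and $\gamma>0$. There exist a plant (3.1) with $m=25$ and coupling at most $\gamma$, a $13$-periodic sequence $\bar d$, and constants $\Delta,\delta,c,C>0$ and $\mu\in(0,1)$ with the following property. For every $N=13n$ with $n\ge6$, and every disturbance with $\max_t|d_t-\bar d_t|\le\delta$, there are feasible commands $\mathbf u^\star,\mathbf u^a,\mathbf u^b$ such that:*

*(i) The three commands lie on a continuous path in $\mathcal F_N$, and any two are joined by a $(\Delta,0)$-run of at most $C2^n$ trials. For Lebesgue-almost every such disturbance, $\mathcal F_N$ is a compact smooth $N$-manifold.*

*(ii) Every $(\Delta,\delta)$-run from $\mathbf u^a$ satisfies*

$$E(\mathbf u_k)^2\ge c\,\frac{n-5-\log_2k}{n}\qquad(k\ge1).$$

*(iii) One has $E(\mathbf u^b)^2\le C/N$. However, every $(\Delta,\delta)$-run from $\mathbf u^b$ that reaches $\|\mathbf e\|_\infty\le c$ contains a command with $E^2\ge c$.*

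*(iv) From either start, the Euclidean law $u_{k+1}(t)=u_k(t)+\mu B^\top e_k(t+1)$ takes steps of size at most $\Delta$ and satisfies $\|\mathbf e_k\|_\infty\le C(1-\mu)^{k-1}$.*

By (ii), exact tracking takes at least $2^{n-5}$ trials, which matches (i) up to a constant factor. The error stays above a positive constant for $2^{n/2}$ trials when $n$ is large. By (iii), for large $N$ no local feasible law can converge monotonically from $\mathbf u^b$.

*Proof sketch.* In each block of thirteen samples, the first is forced close to a circle and carries an angle $\theta_j$. The other twelve enforce $|\theta_j-2\theta_{j-1}|<\pi/2$ modulo $2\pi$. The angles then have canonical real lifts. The last lift changes by at most $1/10$ per trial, yet it must change by order $2^n$ (Appendices A–B).

**DECIDING WHETHER LEARNING CAN SUCCEED**

The same tests can encode other local constraints. As a result, even checking that an initialization is usable is hard.

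**Theorem 2.** *For every closed surface and every $\gamma>0$, there exist a plant (3.1) with periodic disturbance and coupling at most $\gamma$, and constants $\Delta,\delta>0$, for which the following problem is PSPACE-hard. Given two $\delta$-feasible commands of equal length with rational entries, decide whether a $(\Delta,\delta)$-run leads from the first to the second.*

*Proof sketch.* A closed subset of a product of circles can be approximated by finitely many linear inequalities. We use this to simulate word reconfiguration (Appendix C).

**THE ROLE OF THE PLANT ORDER**

A two-input linear plant of *order* $r$ has the form

$$y(t)=\sum_{i=1}^rA_{t,i}\,y(t-i)+B_tu(t-1)+d_t, \tag{3.2}$$

where $B_t\in\mathbb R^{3\times2}$ has rank two and $d_t\in\mathbb R^3$. Write $B_t^+$ for the pseudoinverse.

**Theorem 3.** *Let $\mathcal S$ be the unit sphere.*

*(i) Suppose that $r=1$ and $\|A_{t,1}\|,\|B_t^+\|\le\Gamma$. Any two commands in the same component of $\mathcal F_N$ are joined by a $(\Delta,0)$-run of at most $C(\Gamma,\Delta)N$ trials.*

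*(ii) There is a plant with $r=2$, whose coefficients are $2$-periodic for $t\ge3$, such that for every even $N\ge6$ the set $\mathcal F_N$ is a compact smooth $N$-manifold. One of its components contains two commands that no $(10^{-2},10^{-4})$-run joins in fewer than $2^{N/4}$ trials.*

*Proof sketch.* At order one, each output enters the plant equations through at most two linear functionals. The feasible set is then a union of copies of one convex set. At order two, a third functional confines an output to a narrow band of the sphere, where we construct a horseshoe (Appendix D).

## 4 CONSEQUENCES FOR LEARNING LAWS

### 4.1 GEODESIC UPDATES

R-ILC moves along the geodesic with initial velocity $-\eta_kD_km_k$. If its gradient estimates have norm at most $M$, then so does the momentum $m_k$. The adaptive scaling satisfies $\|D_k\|\le\epsilon^{-1/2}$, where $\epsilon$ is the stabilizer.

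**Corollary 1.** *In the setting of Theorem 1, run R-ILC from $\mathbf u^a$ on any command manifold contained in $\mathcal F_N$ whose metric is at least $\lambda^2$ times the Euclidean metric, with $\lambda>0$. For every realization of gradient estimates bounded by $M$,*

$$E(\mathbf u_k)^2\ge\frac cn\Big[n-5-\log_2\Big(2+\frac{M}{\lambda\Delta\sqrt\epsilon}\sum_{i<k}\eta_i\Big)\Big].$$

*Proof.* The first $k-1$ geodesics form a feasible path of Euclidean length at most $M\lambda^{-1}\epsilon^{-1/2}\sum_{i<k}\eta_i$. Cut it into pieces of length at most $\Delta$ and apply Theorem 1(ii). ∎

This is consistent with the convergence theorems of Anonymous (2026), which concern gradients and saddles. It shows that they cannot be strengthened to a tracking guarantee for these plants with a cumulative step size polynomial in $N$, $M$, $1/\lambda$ and $1/\epsilon$.

### 4.2 UNRESTRICTED UPDATES UNDER MODEL ERROR

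Locality also follows from safety. The argument is familiar from safe exploration under Lipschitz assumptions (Sui et al., 2015).

**Proposition 1.** *Let $G,\Delta>0$ and $0<\delta\le G\Delta/3$, with $4\delta$ less than the reach of $\mathcal S$. Consider a deterministic law that starts at $\mathbf u_1$ and observes the outputs. Suppose it keeps all outputs within $\delta$ of $\mathcal S$ on every plant $\mathcal Y_0+\mathcal E$, where $\mathcal E$ is causal, is $G$-Lipschitz for $\|\cdot\|_\infty$, and vanishes at $\mathbf u_1$. Then its commands on $\mathcal Y_0$ form a $(\Delta,\delta)$-run.*

*Proof.* Taking $\mathcal E=0$ gives $\delta$-feasibility. Suppose $\mathbf u_k$ is farther than $\Delta$ from $V=\{\mathbf u_1,\dots,\mathbf u_{k-1}\}$. Let $\nu'$ be a unit normal at the point of $\mathcal S$ nearest to $y_k(N)$. Let $\mathcal E(\mathbf u)$ add

$$\min\{G\operatorname{dist}_\infty(\mathbf u,V),\,3\delta\}\,\nu'$$

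to the last output only. The first $k-1$ trials are unchanged, so the law still executes $\mathbf u_k$. Its last output is now at least $2\delta$ from $\mathcal S$, a contradiction. ∎

Hence, for any $G>0$ and a sufficiently small tolerance, the lower bounds apply to all such laws.

## 5 CONCLUSION

The product assumption behind R-ILC cannot be dropped without cost. With one passive axis and arbitrarily weak memory, local feasible learning can take exponentially many trials on any closed surface, although the unconstrained problem is easy. On the sphere, a linear bound survives for first-order plants and fails at second order.

These are worst-case constructions for underactuated plants, and the constants $\Delta,\delta$ in Theorems 1–2 depend on the surface and on $\gamma$. They do not apply to the static, redundant robot simulated by Anonymous (2026). We leave open whether a time-invariant plant with a *constant* disturbance can exhibit the same behavior on the sphere.

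## A REALIZATION OF LINEAR TESTS

Let $X=(S^1)^q\subset(\mathbb R^2)^q$, and identify points of $S^1$ with their angles. Fix $x_0\in X$, a margin $\kappa>0$, and affine functions

$$\Lambda_l(x,x')=c_l+\sum_{i=1}^q\big(\langle a_{l,i},x^i\rangle+\langle a'_{l,i},x'^i\rangle\big),\qquad l=1,\dots,L.$$

A *pattern* is a sequence $(x_1,\dots,x_n)\in X^n$. It is *admissible* if $\Lambda_l(x_{j-1},x_j)\ge\kappa$ for all $j$ and $l$. Put $P=q(L+1)$.

**Lemma 1. Realization.** *For every closed surface and $\gamma>0$, there exist a plant (3.1) with $m=2P-1$ and coupling at most $\gamma$, a $P$-periodic sequence $\bar d$, and constants $\Delta,\delta,c,C>0$ such that the following hold whenever $N=nP$ and $\max_t|d_t-\bar d_t|\le\delta$.*

*(a) Every $\delta$-feasible command determines a pattern with $\Lambda_l(x_{j-1},x_j)>-\kappa$ for all $j,l$. Each angle of the pattern belongs to its own sample. If an angle differs by $\alpha\in[0,\pi]$ for two such commands, their outputs at that sample differ by at least $c\alpha$. If the commands are within $\Delta$, then $\alpha\le1/10$.*

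*(b) Every admissible pattern $x$ is the pattern of a feasible command $\mathbf u(x)$, and $\|\mathbf u(x)-\mathbf u(x')\|_\infty\le C\|x-x'\|_\infty$. If $x_j=x'_j$ for $j\ge6$, the outputs satisfy $\sum_t|y(t)-y'(t)|^2\le C$.*

*(c) For almost every such $d$, the set $\mathcal F_N$ is empty or a compact smooth $N$-manifold.*

*(d) Let $d=\bar d$ and let $X_0\subset X$ be finite. From an admissible $x\in X_0^n$, a fixed finite-state machine computes a rational $\delta$-feasible command within $\Delta$ of $\mathbf u(x)$.*

*Proof.* We use a small parameter $\varepsilon>0$. Constants in $O(\cdot)$ are independent of $\varepsilon$ and $n$.

**Step 1: coordinates near an extreme point.** Let $p$ be a point of $\mathcal S$ farthest from the origin, and let $\nu=-p/|p|$. If $p+Bv+h'\nu\in\mathcal S$, then

$$h'\ge\frac{|v|^2+h'^2}{2|p|}.$$

Thus the points of $\mathcal S$ with small $h'$ are close to $p$. They lie on a smooth graph $h'=\psi_0(v)$ with a nondegenerate minimum at $0$. Choose an invertible matrix $W$ with $\psi_0(W\zeta)=|\zeta|^2+O(|\zeta|^3)$, and rescale:

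$$v=RW\zeta,\qquad h'=R^2h,\qquad\psi(\zeta)=R^{-2}\psi_0(RW\zeta).$$

For sufficiently small $R\le1$, we have $\|\nabla^2\psi-2I\|\le\varepsilon$ on $|\zeta|\le2$, and the graph of $\psi$ over this disc lies in $\mathcal S$. Moreover, every point of $\mathcal S$ with $h\le3$ lies on this graph and has $|\zeta|<1.8$.

For $0<h\le2$ and $\omega\in S^1$, there is a unique $\rho(h,\omega)\in(0,2)$ with $\psi(\rho\omega)=h$. Implicit differentiation gives

$$\rho\asymp\sqrt h,\qquad|\partial_h\rho|=O(h^{-1/2}),\qquad|\partial_\omega\rho|=O(1). \tag{A.1}$$

**Step 2: the plant.** In these coordinates, set $\zeta_t=(RW)^{-1}u(t-1)$ and

$$h_t=R^{-2}d_t+\varepsilon\sum_{i=1}^{2P-1}\langle f_i,\zeta_{t-i}\rangle. \tag{A.2}$$

This is (3.1) with $b_i=\varepsilon RW^{-\top}f_i$.

Divide time into blocks of length $P$. In each block, positions $1,\dots,q$ are *data* positions, position $q(l+1)$ is *test* $l$, and the remaining positions are *idle*. The numbers $q(l+1)-i$, for $1\le l\le L$ and $1\le i\le q$, are distinct and fill $\{q,\dots,P-1\}$. We may therefore define

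$$f_{q(l+1)-i}=a'_{l,i},\qquad f_{P+q(l+1)-i}=a_{l,i},$$

and set all other $f_i$ to zero. From test $l$, these two lags reach data position $i$ in the current and preceding blocks. No other lag in $\{1,\dots,2P-1\}$ reaches data position $i$.

Put $F=\sum_i|f_i|$. The coupling is at most $\varepsilon\|W^{-1}\|F$, which is at most $\gamma$ for small $\varepsilon$. Define

$$R^{-2}\bar d_t=\begin{cases}1&\text{at data positions},\\ \varepsilon c_l&\text{at test }l,\\ \varepsilon(2F+2)&\text{at idle positions}.\end{cases}$$

The initial state has $x_0$ in the data positions of block $0$ and zeros elsewhere. Choose $\delta\le R^2\varepsilon^2$ so small that a Euclidean distance $\delta$ corresponds to a distance at most $\varepsilon^2$ in the coordinates $(\zeta,h)$.

**Step 3: proof of (a).** Consider a $\delta$-feasible command. If $|\zeta_s|\le2$ for $s<t$, then (A.2) gives $h_t=R^{-2}\bar d_t+O(\varepsilon)\le2$. Step 1 then gives $|\zeta_t|\le2$ and

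$$\psi(\zeta_t)=h_t+O(\varepsilon^2). \tag{A.3}$$

By induction, these estimates hold for all $t$. Since $\psi(\zeta)=(1+O(\varepsilon))|\zeta|^2$, we obtain

$$|\zeta_t|=1+O(\varepsilon)\ \text{ at data positions},\qquad|\zeta_t|=O(\sqrt\varepsilon)\ \text{ elsewhere}. \tag{A.4}$$

Let $x_j$ consist of the directions of the data samples in block $j$. At test $l$ of that block, (A.2) and (A.4) give

$$h_t=\varepsilon\big(\Lambda_l(x_{j-1},x_j)+O(\sqrt\varepsilon)\big). \tag{A.5}$$

This identity uses only the $\delta$-feasibility of samples before $t$. Because $\psi\ge0$, (A.3) and (A.5) imply $\Lambda_l(x_{j-1},x_j)>-\kappa$ for small $\varepsilon$.

Two vectors of norm at least $0.9$ that form an angle $\alpha$ are at least $\alpha/2$ apart. Also, $u(t-1)=B^\top(y(t)-p)$. The remaining claims follow with $\Delta=R/(20\|W^{-1}\|)$ and $c=R/(2\|W^{-1}\|)$.

**Step 4: proof of (b).** Given an admissible pattern, let $\omega_t$ be its prescribed direction at data positions, and let $\omega_t=(1,0)$ elsewhere. Define successively

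$$\zeta_t=\rho(h_t,\omega_t)\,\omega_t.$$

If the earlier samples are feasible, then (A.5) and the choice of $\bar d$ give $\varepsilon\min\{\kappa/2,1\}\le h_t\le2$. Hence the recursion is well defined and produces a feasible command.

For two admissible patterns, (A.1) and (A.2) yield

$$|\zeta_t-\zeta'_t|\le O(1)\,|\omega_t-\omega'_t|+O(\sqrt\varepsilon)\max_{1\le i<2P}|\zeta_{t-i}-\zeta'_{t-i}|.$$

Take $\varepsilon$ small enough that the last coefficient is at most $1/2$. Induction gives the Lipschitz bound. Once the patterns agree, the maximum difference over a window of $2P$ samples halves from each window to the next. The squared output differences therefore have a bounded sum.

**Step 5: proof of (c).** By Step 3, $\mathcal F_N$ is bounded, and it is closed by continuity. It is the level set at $R^{-2}(d_1,\dots,d_N)$ of the smooth map

$$(\zeta_t)_{t=1}^N\longmapsto\Big(\psi(\zeta_t)-\varepsilon\sum_i\langle f_i,\zeta_{t-i}\rangle\Big)_{t=1}^N$$

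on $\{\max_t|\zeta_t|<2\}\subset\mathbb R^{2N}$. Sard's theorem gives the claim.

**Step 6: proof of (d).** Repeat Step 4, rounding each input to a fixed finite rational grid. Choose the grid so fine that rounding preserves $\delta$-feasibility and changes each data direction by at most $\varepsilon$. Then (A.5) still holds for the prescribed pattern, so the recursion continues.

Each rounded value depends only on the position in the block, the prescribed direction, and the preceding $2P-1$ values. These range over finite sets, so a finite table describes the computation. By (A.4), the result differs from $\mathbf u(x)$ by $R\|W\|O(\sqrt\varepsilon)$, which is at most $\Delta$ for small $\varepsilon$. ∎

## B PROOF OF THEOREM 1

### B.1 TWELVE TESTS FOR ANGLE DOUBLING

Take $q=1$, $L=12$, $\kappa=1/20$, and initial angle $\theta_0=0$. With $\phi_l=\pi l/6$, define

$$\Lambda_l(\theta,\theta')=\tfrac{13}4-4\cos(\theta-\phi_l)+\cos(\theta'-2\phi_l).$$

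These functions are affine in the two unit vectors. Write $\theta'\equiv2\theta+\chi\pmod{2\pi}$ with $|\chi|\le\pi$.

The classical identity $3-4\cos z+\cos2z=2(1-\cos z)^2$ gives $\Lambda_l\ge\frac14-|\chi|$. Thus all tests are at least $\kappa$ when $|\chi|\le\pi/16$.

If $|\chi|\ge\pi/2$, choose $l$ with $|\theta-\phi_l|\le\pi/12$ modulo $2\pi$. Then

$$\Lambda_l\le\tfrac{13}4-4\cos\tfrac\pi{12}+\tfrac12<-\kappa.$$

Apply Lemma 1, with $P=13$. For $s\in[0,\pi/16]$, the pattern $\theta_j=2^{j-1}s$ is admissible. Denote its command by $\mathbf u[s]$, and set

$$\mathbf u^\star=\mathbf u[0],\qquad\mathbf u^a=\mathbf u[\pi/24],\qquad\mathbf u^b=\mathbf u[\pi/16].$$

The path $s\mapsto\mathbf u[s]$ is $C2^{n-1}$-Lipschitz by Lemma 1(b). Subdividing it, and using Lemma 1(c), proves (i).

### B.2 A SLOWLY CHANGING COORDINATE

Every $\delta$-feasible command has unique defects $\chi_j\in(-\pi/2,\pi/2)$ with $\theta_j\equiv2\theta_{j-1}+\chi_j$. Define real numbers

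$$\Theta_0=0,\qquad\Theta_j=2\Theta_{j-1}+\chi_j,\qquad\sigma=2^{1-n}\Theta_n.$$

Then $\Theta_j\equiv\theta_j\pmod{2\pi}$ and $\sigma(\mathbf u[s])=s$. Unrolling the recursion gives

$$|\Theta_j-2^{j-1}\sigma|\le\sum_{i>j}2^{j-i}|\chi_i|<\pi/2. \tag{B.1}$$

Suppose two $\delta$-feasible commands are within $\Delta$. We claim that $|\Theta_j-\Theta'_j|\le1/10$ for every $j$. If this holds for $j-1$, then

$$|\Theta_j-\Theta'_j|\le\tfrac15+\pi<2\pi-\tfrac1{10}.$$

By Lemma 1(a), this difference is congruent modulo $2\pi$ to a number of absolute value at most $1/10$. It must equal that number, which proves the claim. In particular,

$$|\sigma-\sigma'|\le2^{1-n}/10. \tag{B.2}$$

For $j\ge5$, we have $2^{j-1}\pi/24\equiv\pm2\pi/3\pmod{2\pi}$.⁠ Hence (B.1) gives

$$5\le j\le n,\quad2^{j-1}|\sigma-\pi/24|\le\pi/12\quad\Longrightarrow\quad\operatorname{dist}(\Theta_j,2\pi\mathbb Z)\ge\pi/12. \tag{B.3}$$

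All angles of $\mathbf u^\star$ are zero. By Lemma 1(a), each index satisfying (B.3) contributes at least a fixed positive constant to $NE^2$.

### B.3 COMPLETION

For (ii), inequality (B.2) gives $|\sigma(\mathbf u_k)-\pi/24|\le k2^{1-n}/10$. Thus (B.3) applies to every $j$ with $5\le j\le n-\log_2k$. There are at least $n-5-\log_2k$ such indices.

For (iii), the patterns of $\mathbf u^b$ and $\mathbf u^\star$ agree for $j\ge6$. Lemma 1(b) gives $E(\mathbf u^b)^2\le C/N$.

Now suppose a run reaches a command with $\|\mathbf e\|_\infty$ below a sufficiently small constant. All its angles are within $1/10$ of zero by Lemma 1(a). The induction in B.2, applied to this command and $\mathbf u^\star$, gives $|\sigma|\le2^{1-n}/10<\pi/24$. The chain linking it to $\mathbf u^b$ starts at $\sigma=\pi/16$. By (B.2), some member of the chain has $|\sigma-\pi/24|\le2^{1-n}/10$. For that member, (B.3) holds for $n-4\ge n/3$ indices, so $E^2$ is bounded below by a positive constant.

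For (iv), $B^\top e_k(t+1)=u^\star(t)-u_k(t)$. Therefore

$$\mathbf u_k-\mathbf u^\star=(1-\mu)^{k-1}(\mathbf u_1-\mathbf u^\star).$$

Feasible commands are bounded independently of $N$, so a small fixed $\mu$ keeps every step below $\Delta$. Finally, $\|\mathbf e_k\|_\infty\le(1+\gamma)\|\mathbf u_k-\mathbf u^\star\|_\infty$. Adjusting $c$ and $C$ completes the proof. ∎

## C PROOF OF THEOREM 2

### C.1 WORD RECONFIGURATION

For a finite directed graph $H=(\Sigma,\mathcal R)$, an *$H$-word* is a word whose consecutive pairs of symbols belong to $\mathcal R$. We use the following result.

**Theorem C.1 (Wrochna, 2018).** *There is a fixed $H$ for which the following problem is PSPACE-complete. Given two $H$-words of equal length, decide whether one can be transformed into the other by changing one symbol at a time, with every intermediate word an $H$-word.*

Add a symbol $*$ with an edge to every original symbol and no incoming edge. Continue to write $(\Sigma,\mathcal R)$ for the enlarged graph. Take $q=|\Sigma|$ and index the angles of $X$ by $\Sigma$. Encode a symbol $a$ by the point with angle $1$ in coordinate $a$ and angle $0$ elsewhere. Let $x_0$ encode $*$.

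Let $\Omega\subset X\times X$ consist of the pairs whose angles lie in $[0,1]$ and satisfy

$$\max_ax^a=\max_bx'^b=1,\qquad x^ax'^b=0\quad\text{for }(a,b)\notin\mathcal R.$$

Let $U$ be its open $1/10$-neighborhood in the maximum angular distance. Represent angles in $U$ by numbers in $(-1/10,11/10)$. Every $(x,x')\in U$ has two properties:

- Each of $x$ and $x'$ has an angle at least $9/10$.
- If $x^a\ge1/10$ and $x'^b\ge1/10$, then $(a,b)\in\mathcal R$.

### C.2 THE TESTS AND THE REDUCTION

View $X\times X$ in $\mathbb R^{4q}$, and let $\varrho>0$ be the distance between the compact sets $\Omega$ and $X^2\setminus U$. Choose a finite $\varrho/3$-net $\omega^1,\dots,\omega^L$ in the latter. On $X^2$, the functions

$$\Lambda_l(\xi)=|\xi-\omega^l|^2-\varrho^2/2=4q-2\langle\xi,\omega^l\rangle-\varrho^2/2$$

are affine. With $\kappa=\varrho^2/3$, all are at least $\kappa$ on $\Omega$. At each point outside $U$, one of them is less than $-\kappa$. Apply Lemma 1 with $d=\bar d$.

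Two given words over the original alphabet encode admissible patterns. Lemma 1(d) converts them into rational $\delta$-feasible commands in linear time.

Suppose the words can be reconfigured. To change a symbol from $a$ to $b$, raise angle $b$ from $0$ to $1$, and then lower angle $a$ to $0$. All consecutive pairs remain in $\Omega$. Lemma 1(b) lifts this to a continuous feasible path. Subdividing the path and adding the two rational endpoints gives a $(\Delta,\delta)$-run.

Conversely, suppose a run exists, and take a chain in it joining the endpoints. Decode each command by choosing, in every block, a symbol whose angle is at least $9/10$. The endpoints decode to the given words, since their angles are within $1/10$ of the encodings. The symbol $*$ is never chosen, because it has no incoming edge.

Let consecutive commands decode to $(a_j)$ and $(b_j)$. At the second command, the angles of both $a_j$ and $b_j$ are at least $8/10$. Hence every word whose $j$th symbol belongs to $\{a_j,b_j\}$ is an $H$-word. We can change $(a_j)$ into $(b_j)$ one position at a time. Concatenating these changes solves the word instance. ∎

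## D PROOF OF THEOREM 3

### D.1 FIRST-ORDER PLANTS

Write $A_t=A_{t,1}$, and let $\nu_t$ be a unit normal to the range of $B_t$. The plant maps commands bijectively onto the output sequences satisfying

$$\langle\nu_t,\,y(t)-A_ty(t-1)-d_t\rangle=0,\qquad t=1,\dots,N. \tag{D.1}$$

The inverse is $\Gamma(1+\Gamma)$-Lipschitz in $\|\cdot\|_\infty$.

Choose a unit vector $g_t$ orthogonal to $\nu_t$ and, when $t<N$, to $A_{t+1}^\top\nu_{t+1}$. Write $y(t)=x_t+s_tg_t$ with $x_t\perp g_t$. Equations (D.1) involve only the $x_t$. Together with $|x_t|\le1$, they define a convex set $\mathcal C$. The feasible outputs are exactly those with

$$x\in\mathcal C,\qquad s_t=\pm\sqrt{1-|x_t|^2}.$$

Let $(x,s)$ and $(x',s')$ lie in one component. For each $t$ with $s_ts'_t<0$, connectedness supplies a feasible output whose $t$th coordinate along $g_t$ vanishes. Its projection $x^{(t)}\in\mathcal C$ satisfies $|x^{(t)}_t|=1$.

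Follow straight segments in $\mathcal C$ from $x$ through these points to $x'$. At $x^{(t)}$, switch the sign of coordinate $t$. For every other coordinate, use a fixed sign compatible with both endpoints. This gives a continuous feasible path over at most $N+1$ segments.

Divide each segment into $K$ equal parts. On one part, each $x_t$ changes by at most $2/K$ and each $s_t$ by at most $2/\sqrt K$. A choice of $K$ depending only on $\Gamma$ and $\Delta$ proves (i).

### D.2 A SECOND-ORDER PLANT

Let $N=2n$ and write $y(2j-1)=(z_j,w_j,s_j)$. Define

$$(w_j,s_j)=u(2j-2),\qquad z_j=3.5\,w_{j-1}-2.7,\qquad y(2j)=\big(u(2j-1),\,K_js_j\big),$$

where $K_1=2$, $K_j=50$ for $j\ge2$, and the initial state is $w_0=27/35$. Thus $z_1=0$. Put

$$T(z)=3.5\sqrt{1-z^2}-2.7.$$

**Approximate orbits.** Consider a $10^{-4}$-feasible command. For $j<n$, the bound $z_{j+1}\ge-1.0001$ implies $w_j\ge0.485$. For $j\ge2$, we have $|s_j|\le1.0001/50$, and hence $|z_j^2+w_j^2-1|\le0.00061$. It follows that

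$$|z_{j+1}-T(z_j)|\le\frac{3.5\cdot0.00061}{0.485}<0.005\qquad(2\le j<n). \tag{D.2}$$

The constraints at $t=1,2$ give $0.86\le w_1\le1.0001$, so $|z_2|\le0.81$. Since $T([-0.81,0.81])\subset[-0.65,0.8]$, induction gives $|z_j|\le0.81$ for every $j$. In particular, every $w_j$ is nonzero.

**Smoothness.** The set $\mathcal F_N$ is compact, because the inputs are coordinates of the outputs. Let $\varphi_t=|y(t)|^2-1$. Suppose $\sum_t\lambda_t\nabla\varphi_t=0$ at a feasible command, and let $t$ be the last index with $\lambda_t\ne0$.

If $t=2j-1$, differentiation in $w_j$ gives $\lambda_tw_j=0$, which is impossible. If $t=2j$, differentiation in $u(t-1)$ gives $u(t-1)=0$, so $s_j\ne0$. Differentiation in $w_j$ gives $\lambda_{t-1}=0$. Differentiation in $s_j$ then gives $\lambda_tK_j^2s_j=0$, again impossible. The constraints are therefore independent, and $\mathcal F_N$ is a smooth $N$-manifold.

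**The two commands.** Let $s_1$ move from $0$ to $1/2$, and set

$$s_j=0\ \ (j\ge2),\qquad w_j=\sqrt{1-z_j^2-s_j^2},\qquad u(2j-1)=\Big(\sqrt{1-K_j^2s_j^2},\,0\Big).$$

This is a continuous feasible path, with $z_j=T^{j-1}(s_1)$ for $j\ge2$. At its endpoints, $z_3=-0.6$ and $z_3>0.6$, respectively.

**Counting crossings.** Take a chain of $10^{-4}$-feasible commands joining these endpoints, with steps at most $10^{-2}$. Each step changes every $z_j$ by at most $0.035$. Interpolate the chain linearly. Since $|T''|\le18$ on $[-0.81,0.81]$, (D.2) gives, along the whole interpolation,

$$|z_{j+1}-T(z_j)|\le0.005+\tfrac{18}8(0.035)^2<0.01.$$

For $2\le j\le n-2$, we deduce

$$z_j=0\ \Longrightarrow\ z_{j+1}\ge0.79\ \Longrightarrow\ z_{j+2}\le T(0.79)+0.01<-\tfrac12,$$

$$|z_j|=\tfrac12\ \Longrightarrow\ |z_{j+1}|\le0.35\ \Longrightarrow\ z_{j+2}\ge T(0.35)-0.01>\tfrac12.$$

Whenever $z_j$ crosses $[-1/2,1/2]$, it visits one endpoint, then $0$, then the other endpoint. During this crossing, $z_{j+2}$ crosses the same interval twice, on parameter intervals with disjoint interiors.

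The coordinate $z_3$ crosses at least once. Hence $z_{3+2i}$ has total variation at least $2^i$ whenever $3+2i\le n$. Take $i=\lfloor(n-3)/2\rfloor\ge N/4-2$. The chain then has at least

$$\frac{2^{N/4-2}}{0.035}>2^{N/4}$$

steps, which proves (ii). ∎
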